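# Limits of Sparsity Tuning in Robust Multidimensional Scaling: A Sharp Threshold on the Line and One Outlier in the Plane

Claude

*Autonomous unpublished manuscript*

**Abstract**—Robust multidimensional scaling (MDS) based on the $\ell_1$-regularized stress has one parameter $\lambda$, which is tuned by inspecting the dissimilarities flagged as outliers. This work asks whether sparsity of the outliers makes such tuning tractable in the worst case, for global minimizers. For $N$ well-separated objects on a line, with no nominal errors, a sharp threshold is established. With fewer than $N/4$ outliers per object, the flagged sets are nested and tuning takes polynomial time. With $(1/4+\epsilon)N$ outliers per object, there can be $2^{\Omega(N)}$ flagged sets, and deciding whether a given range of $\lambda$ meets a target outlier count or residual variance is NP-hard. In every fixed dimension $p\ge2$, the same lower bounds hold with a single outlier, for a configuration that is nearly collinear apart from $p$ objects. The other dissimilarities then carry adversarial errors below any prescribed fraction of $\lambda$. Even without such errors, one outlier in the plane can cause $\Omega(N^2)$ exact distances to be flagged.

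**Index Terms**—Computational complexity, Huber function, multidimensional scaling, regularization path, robustness, sparsity.

## I. INTRODUCTION

Multidimensional scaling (MDS) represents $N$ objects by points whose distances reproduce given dissimilarities. To protect the representation from gross errors, Forero and Giannakis [1] attach an outlier variable to each dissimilarity and penalize the $\ell_1$-norm of these variables with a weight $\lambda$. They select $\lambda$ by sweeping a range of values with warm starts, until the number of flagged dissimilarities or the variance of the unflagged residuals meets a target [1, Remark 4]. Sensitivity to this parameter was reported in [2].

Recovery guarantees have since been proved for other robust MDS estimators, including a convex matrix model [3] and alternating projections on incoherent configurations [4]. On a line, the criterion of [1] is closely related to the Huber-Lasso for paired comparisons, which identifies outliers under an irrepresentability condition [5]. These results do not describe how often the flagged set can change with $\lambda$.

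Regularization paths can be exponentially long for support vector machines [6] and for the Lasso [7], and so can parametric network equilibria [8]. Sharma [9] uses long Lasso paths to prove hardness of validation tuning. These are the closest lower bounds. They rely on a freely chosen design matrix or network, and they do not limit the number of corrupted data. In MDS every pair of objects is measured with unit weight, and the premise is that outliers are few. In sparse regression, a comparable premise together with incoherence does yield short paths [10].

The idea pursued here is that a dissimilarity whose residual is close to the flagging threshold behaves as a diode. Flagged pairs exert forces proportional to $\lambda$, and enough of them can hold other residuals at the threshold while $\lambda$ varies. Section II formulates the problem, and Section III states the results. In Section IV, diodes are wired into Boolean circuits. Section V shows that, in the plane, one outlier supplies all the required forces. The electrical reading of quadratic programs is classical [11], and resistor-diode networks are known to emulate neural networks [12]. Deriving hardness from a long path follows [13], [9].

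The contributions are: (i) the exact fraction $1/4$ of outliers per object at which tuning on a line becomes intractable; (ii) a one-outlier construction, with small nominal errors, in every dimension $p\ge2$; and (iii) a planar example in which least-trimmed squares discards one dissimilarity while its $\ell_1$ relaxation flags a constant fraction of them.

Regarding notation, $(\cdot)_+:=\max\{0,\cdot\}$, $(\cdot)^\dagger$ is the pseudoinverse, and $\mathbf 1_A$ is the indicator vector of $A$. For an antisymmetric array $b$, $[\operatorname{div}b]_n:=\sum_m b_{n,m}$. Asymptotic notation refers to $N\to\infty$ with $p,\epsilon,\zeta$ fixed. In all constructions $N$ is sufficiently large.

## II. BACKGROUND AND PROBLEM FORMULATION

### A. Flagged sets and tuning

Let $d_{n,m}(X)$ be the distance between columns $n$ and $m$ of $X\in\mathbb R^{p\times N}$. The data are $\delta_{n,m}=d_{n,m}(Z)+E_{n,m}$, where $Z$ is the true configuration. Some errors $E_{n,m}$ are outliers, and the rest are called nominal. The estimator of [1] minimizes
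$$\sum_{n<m}[\delta_{n,m}-d_{n,m}(X)-o_{n,m}]^2+\lambda\sum_{n<m}|o_{n,m}|.$$
Set $\tau:=\lambda/2$. Eliminating the $o_{n,m}$ leaves
$$F(X):=\sum_{n<m}h\big(\delta_{n,m}-d_{n,m}(X)\big),\tag{1}$$
where $h(r)=r^2$ for $|r|\le\tau$ and $h(r)=2\tau|r|-\tau^2$ otherwise. Its derivative is $2\psi$, where $\psi$ clips its argument to $[-\tau,\tau]$.

A pair is *flagged* if $o_{n,m}\ne0$, that is, if its residual exceeds $\tau$ in magnitude. Let $\hat\sigma^2$ be the mean squared residual of the unflagged pairs. Minimizers are always understood to be global.

Given rational data and an interval $I$, the two tuning rules lead to the following decision problems.

- **(T1)** Given a target count, does some $\lambda\in I$ flag at least that many pairs?
- **(T2)** Given $\sigma^2$, does some $\lambda\in I$ yield $\hat\sigma^2\le\sigma^2$?

In the instances below, the answers do not depend on which minimizer is chosen. Similarly, an instance is said to *have $\Pi$ flagged sets* on $I$ if there are $\Pi$ values of $\lambda\in I$ whose flagged sets are distinct for every choice of minimizers.

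Write $\|E\|_1:=\sum_{n<m}|E_{n,m}|$. Since $h$ is even and superadditive on $[0,\infty)$, one has $F(Z)\le h(\|E\|_1)$. Every residual of a minimizer is therefore at most $\|E\|_1$ in magnitude, and
$$|d_{n,m}(X)-d_{n,m}(Z)|\le2\|E\|_1.\tag{2}$$

### B. Collinear objects as a network

Data with $p=1$ are called *separated* if all true distances exceed $4\|E\|_1$. Put $b_{n,m}:=\operatorname{sgn}(z_n-z_m)E_{n,m}$, and define
$$\Phi(x):=\sum_{n<m}h(r_{n,m}),\qquad r_{n,m}:=b_{n,m}-x_n+x_m.$$

**Lemma 1.** *For separated data, the minimizers of $F$ are, up to reflection, the configurations $z+x$ with $x$ minimizing $\Phi$.*

*Proof:* By (2), a minimizer of $F$ preserves the longest side of each triple. Hence it preserves the order of the objects up to reversal. The argument giving (2) also shows that minimizers of $\Phi$ satisfy $|x_n-x_m|\le2\|E\|_1$, so they preserve the order too. On order-preserving configurations, $F(z+x)=\Phi(x)$. ∎

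The convex function $\Phi$ is minimized exactly when $\operatorname{div}\psi(r)=0$. The minimizer is unique up to translation if the pairs with $|r_{n,m}|<\tau$ form a connected graph.

## III. SPARSITY THRESHOLDS FOR TUNING

### A. A sharp threshold on the line

**Proposition 1.** *Consider separated data with $S$ outliers, at most $k<N/4$ per object, and nominal errors bounded by $\sigma_0\ge0$. For $\lambda>10\sigma_0N/(N-4k)$, the minimizer is unique up to rigid motion, only outliers are flagged, and the flagged set can only grow as $\lambda$ decreases. On this range there are at most $S+1$ flagged sets, and (T1) and (T2) are solvable in polynomial time.*

*Proof:* Let $G_n$ be the set of $m$ such that $(n,m)$ is an outlier. For $\tau\ge0$, consider the system
$$Nx_n=\sum_{m\notin G_n}b_{n,m}+\sum_{m\in G_n}\big[x_n-x_m+\psi(b_{n,m}-x_n+x_m)\big].\tag{3}$$
The bracket is the median of $b_{n,m}$ and $x_n-x_m\pm\tau$. Thus (3) is the fixed-point equation of an $\ell_\infty$-contraction with factor $2k/N$. Its solution satisfies
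$$\|x(0)\|_\infty\le2\sigma_0,\qquad\|x(\tau)-x(\tau')\|_\infty\le\frac{k\,|\tau-\tau'|}{N-2k}.$$
Every residual is therefore Lipschitz in $\tau$ with constant $c:=2k/(N-2k)<1$. Nominal pairs have $|r_{n,m}|\le5\sigma_0+c\tau<\tau$ on the stated range.

By antisymmetry $\sum_nx_n=0$, so (3) now reads $\operatorname{div}\psi(r)=0$. The nominal pairs form a connected graph, which gives uniqueness. Each $|r_{n,m}|-\tau$ is strictly decreasing in $\tau$, which gives nesting.

The order of the objects can be read from separated data. Starting at $\tau=\infty$, each piece of the path is found by one linear solve, and it ends when a further pair reaches the threshold. On each piece the count is constant and $\hat\sigma^2$ is quadratic in $\tau$. ∎

The constant $1/4$ cannot be increased.

**Proposition 2.** *Fix $\epsilon>0$. Consider separated data without nominal errors and with at most $(1/4+\epsilon)N$ outliers per object. For infinitely many $N$, such data can have $2^{\Omega(N)}$ flagged sets. Problems (T1) and (T2) are NP-hard for such data.*

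### B. One outlier in higher dimensions

**Proposition 3.** *Fix $p\ge2$ and $\zeta\in(0,1/10]$. Consider instances with $N+p$ objects in $\mathbb R^p$ and an interval $I$, in which all errors but one are at most $\zeta\min I$ in magnitude. For every large $N$ divisible by 6, there is such an instance with $2^{\Omega(N)}$ flagged sets on $I$, each containing at least $N^2/9$ pairs. Problems (T1) and (T2) are NP-hard for such instances.*

The false alarms alone require neither nominal errors nor exponentially large numbers.

**Proposition 4.** *For every large $N$ divisible by 6, there is a planar instance with $N+2$ objects, coordinates bounded by a polynomial in $N$, and exactly one inexact dissimilarity, such that the following hold.*

1. *Up to rigid motion, only the true configuration fits all dissimilarities but one.*
2. *For $\lambda\in[2,2.2]$, every minimizer of (1) flags at least $N^2/9$ exact dissimilarities.*

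Proposition 2 is proved in Section IV, and Propositions 3 and 4 in Section V.

**Remark 1. (Tightness of the exponent)** A flagged set is determined by the signs of the polynomials $d_{n,m}^2(X)-(\delta_{n,m}\pm\tau)^2$ and $\delta_{n,m}-\tau$, in $pN+1$ variables. Any $m$ quadratics in $l\le m$ variables have at most $(O(m/l))^l$ sign patterns [14]. No instance therefore has more than $2^{O(N\log N)}$ flagged sets, and the exponents above are optimal up to a logarithmic factor.

**Remark 2. (Counts do not identify sets)** Only $O(N^2)$ counts are possible. In Propositions 2 and 3, exponentially many different flagged sets thus have the same size.

## IV. CIRCUITS INSIDE THE REGULARIZED STRESS

This section first describes networks that hold many residuals at the threshold (Section IV-A). Circuits are then wired into them (Section IV-B), analyzed (Section IV-C), and programmed (Section IV-D).

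### A. Hosts

Let $H$ be a set of pairs with antisymmetric signs $s_{n,m}=\pm1$, and let $s=0$ elsewhere. The pairs of $H$ are meant to stay flagged and exert forces $\tau s_{n,m}$. Let $\Lambda$ be the Laplacian of the remaining pairs, and put $\bar x:=\Lambda^\dagger\operatorname{div}s$.

A *host* consists of $(H,s)$ and disjoint sets of objects $P,Q,R$ with the following properties.

- **(H1)** $\Omega(N)\le|P|\le|Q|\le N/6$ and $|R|\ge N/3$. Each object lies in at most $0.35N$ pairs of $H$. No pair of $H$ meets $R$, lies inside $Q$, or joins $P$ to $Q$.
- **(H2)** There are $\kappa_P,\kappa_Q\in[N/2,N]$ as follows. Zero-sum vectors supported on $Q$ are eigenvectors of $\Lambda$ with eigenvalue $\kappa_Q$. For every zero-sum $y$ supported on $P\cup Q$, the vector $x=\Lambda^\dagger y$ satisfies $x_u-x_v=y_u/\kappa_P-y_v/\kappa_Q$ for all $u\in P$, $v\in Q$.
- **(H3)** $\bar x$ is constant on $Q$, and $0\le\bar x_u-\bar x_v\le1$ on $P\times Q$. The value is 1 for all $u$ in a set $P^+$ containing at least half of $P$. All other pairs outside $H$ have $|\bar x_n-\bar x_m|\le0.6$.

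By (H3), residuals on $P^+\times Q$ track the threshold. By (H2), disjoint pairs in $P\times Q$ do not influence one another.

Suppose $\Lambda'$ is the Laplacian of the complete graph with at most $0.4N$ pairs deleted at each object. On zero-sum vectors, $\Lambda'$ equals $N$ times the identity minus the Laplacian of the deleted pairs. Hence, for zero-sum $y$,
$$\|\Lambda'^\dagger y\|_\infty\le5\|y\|_\infty/N.\tag{4}$$
The same identity gives $\bar x=0$ on $R$, so $\|\bar x\|_\infty\le0.6$.

The *twin host* is the simplest example. Take $|P|=|Q|=N/6$ and $|T|=|R|=N/3$. Let $H=(P\cup Q)\times T$, with sign $+1$ from $P$ to $T$ and $-1$ from $Q$ to $T$. Every zero-sum vector on $P\cup Q$ has eigenvalue $2N/3$, and $\bar x=(\mathbf 1_P-\mathbf 1_Q)/2$. Properties (H1)–(H3) follow.

The line requires a sparser host (see Appendix A for the proof).

**Lemma 2.** *For every $\epsilon>0$ and all large multiples $N$ of some integer $N_\epsilon$, a host with at most $(1/4+\epsilon/2)N$ pairs of $H$ per object can be constructed in polynomial time.*

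### B. Wiring a circuit

A *circuit* has gates $0,1,\dots,J$, with $J\le|P|/10$. Gate 0 has no input. Every other gate has one or two inputs of smaller index. Each gate feeds at most three gates.

Assign an object $u_j\in P^+$ to each gate, and a triple $C_j\subset Q$, called a *cell*, to each $j\ge1$. Choose also a *source pair* $(u_*,v_*)\in P^+\times Q$. All these objects are distinct. The following pairs in $P^+\times Q$ are called *diodes*.

- **Gate diodes.** Diode $e_0$ is $(u_0,v_*)$. For $j\ge1$, diode $e_j$ joins $u_j$ to the first member of $C_j$.
- **Wires.** For each input $i$ of gate $j$, a diode joins $u_i$ to an unused member of $C_j$.
- **The bank.** With $q:=\lceil N^{2/3}\rceil$, diodes join each of $q$ fresh objects of $Q$ to $u_J$ and to each of $q$ fresh objects of $P^+$. The bank has $M:=q(q+1)$ diodes.

The pairs of $H$, the pairs inside cells, and the source pair are called *cut*. Fix $s_*\in\{0,1\}$. Extend $s$ by giving the value $s_*$ to the source pair and to the three pairs of each cell, oriented cyclically. Given data $b$ on the uncut pairs, a vector $x$ is *balanced* if
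$$\tau\!\!\sum_{m:\,(n,m)\text{ cut}}\!\!s_{n,m}+\!\!\sum_{m:\,(n,m)\text{ uncut}}\!\!\psi(r_{n,m})=0\quad\text{for all }n.\tag{5}$$

For a vector $w$ indexed by $P\times Q$, let $I_n$ be the sum of its entries at object $n$, and let $I_C:=\sum_{v\in C}I_v$. With $\beta:=1/[\kappa_Q(\kappa_Q-3)]$, define
$$[\Gamma w]_{u,v}:=\frac{I_u}{\kappa_P}+\begin{cases}\beta(\kappa_QI_v-I_C),&v\text{ in a cell }C,\\ I_v/\kappa_Q,&\text{otherwise.}\end{cases}\tag{6}$$

Set $\theta_j:=N^{-5j-10}$ and $\omega:=\theta_{J+1}$. Let $\vartheta(t)$ equal $t$ on $e_0$, $\theta_j$ on $e_j$ for $j\ge1$, and $-\omega$ on the other diodes. Consider the equations
$$a=\vartheta(t)+\Gamma w,\qquad w=(a)_+,\qquad0\le t\le\theta_0\tag{7}$$
on the diodes, with $w=0$ elsewhere. Restricted to the diodes, $\Gamma$ has absolute row sums $O(q/N)$. Thus (7) has a unique solution, which is 2-Lipschitz in $t$ in the $\ell_\infty$-norm.

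The network realizes (7) exactly (see Appendix B for the proof).

**Lemma 3.** *Fix $\zeta\in(0,1/10]$. Rational data $b$ on the uncut pairs and a rational $\tau_1\in(1,1+1/N)$ with the following properties can be computed in polynomial time.*

1. *All $|b_{n,m}|\le\zeta$, and each object lies in $o(N)$ pairs with $b_{n,m}\ne0$.*
2. *There is a continuous increasing bijection $\tau\mapsto t$ from $[1,\tau_1]$ onto an interval $[0,t_1]$, where $\theta_0/2\le t_1\le\theta_0$.*
3. *For each such $\tau$, there is a balanced $x$ with $\|x-\bar x\|_\infty=O(1/N)$. Each diode $e$ has residual $-\tau-a_e(t)$. The other uncut pairs have $|r_{n,m}|\le\tau-\zeta/(2N)$, and those meeting $R$ have $|r_{n,m}|\le0.8$.*

A diode is therefore flagged exactly when $a_e>0$.

### C. Gate behavior

Write $a_j:=a_{e_j}$ and $g_j:=w_{e_j}$. Gate $j$ is *high* if $a_j\ge\theta_j/2$, and *low* if $a_j\le-\theta_j$.

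**Lemma 4.** *The solution of (7) satisfies $t\le g_0\le2t$. Moreover:*

1. *Gate $j\ge1$ is high if all its inputs $i$ have $g_i\le\theta_j$.*
2. *It is low if some input has $g_i\ge N^4\theta_j$.*
3. *All bank diodes have $a_e\ge\omega$ if gate $J$ is high, and $a_e\le-\omega$ if it is low.*

*Proof:* Let $W_j$ be the largest $w_e$ over the wires leaving gate $j$, or over the bank if $j=J$. By (6), these diodes satisfy
$$a_e\le-\omega+\tfrac5N\big(g_j+(q+1)W_j\big).\tag{8}$$
Hence $W_j\le10g_j/N$ and $I_{u_j}\le2g_j$. Let $V_j$ be the sum of $w_e$ over the wires entering gate $j\ge1$. Then (6) yields
$$\theta_j-\beta V_j\le a_j\le\theta_j-\beta V_j+7g_j/N,\tag{9}$$
so $g_j\le2\theta_j$. The same bounds hold for gate 0 with $t$ in place of $\theta_j$ and $V_0=0$.

Under the hypothesis of part 1, $V_j\le20\theta_j/N$, and (9) gives $a_j\ge\theta_j/2$.

Under the hypothesis of part 2, the wire from input $i$ gives $V_j\ge-\omega+g_i/N-\beta(V_j+g_j)$. Thus $2V_j\ge(N^3-2)\theta_j$. Since $\beta\ge N^{-2}$, (9) gives $a_j\le-\theta_j$.

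If gate $J$ is low, then $g_J=W_J=0$, and (8) applies. If it is high, each bank diode at $u_J$ carries at least $\theta_J/(2N)-\omega$. Every bank diode shares its endpoint in $Q$ with one of these. Hence $a_e\ge-\omega+(\theta_J/(2N)-\omega)/N\ge\omega$. ∎

In particular, one high input makes a gate low, and a gate whose inputs are all low is high. The gates thus compute NOR.

### D. Counting and satisfiability

Say that gate $j$ *sweeps* a closed interval of $t$ if $g_j$ takes on that interval both the value 0 and a value at least $\theta_j/2$. Gate 0 sweeps $[0,t_1]$.

A *stage* driven by gate $j$ consists of five new gates $j_1<\dots<j_5$. Gates $j_1,j_2,j_3$ have input $j$. Gate $j_4$ has input $j_1$, and gate $j_5$ has inputs $j_3,j_4$. Lemma 4 gives the following table.

| $g_j$ | $j_1$ | $j_3$ | $j_4$ | $j_5$ |
|---|---|---|---|---|
| $0$ | high | high | low | low |
| $\theta_{j_2}$ or $\theta_{j_1}$ | high | low | low | high |
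| $\theta_j/2$ | low | low | high | low |

By continuity, an interval swept by $j$ contains closed subintervals that $g_j$ maps onto $[0,\theta_{j_2}]$ and onto $[\theta_{j_1},\theta_j/2]$. Gate $j_5$ sweeps both. Gate $j_2$, called the *bit*, is high throughout the first and low throughout the second.

Chain $\nu$ stages, starting from gate 0 and letting $j_5$ drive the next stage. By induction, the bits take all $2^\nu$ high/low patterns as $t$ varies.

Now let a 3-CNF formula on $\nu$ variables be given. For each bit $B$, append a gate $B'$ with input $B$. Then append two *literal gates*, with inputs $B'$ and $B$, respectively. If $B$ is high or low, one literal gate is high and the other is low.

For *every* $t$, at least one of the two literal gates is low. Indeed, if $g_B\le\theta_{B'}$, then $B'$ is high and the first is low. Otherwise, part 2 of Lemma 4 makes the second low.

Evaluate the formula on the literal gates. Use a negated NOR for OR, a NOR of negations for AND, and double negations for fan-out. Let gate $J$ be the output. If the formula is satisfiable, gate $J$ is high for some $t$. If it is not, then for each $t$ choose an assignment whose false literals all have low gates. This assignment falsifies a clause, so gate $J$ is low.

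Call an MDS instance *faithful* if it consists of the host objects and at most $p$ others, and if for each $\tau\in[1,\tau_1]$ every minimizer satisfies two conditions:

- It flags all pairs of $H$.
- Its residual magnitudes on the uncut host pairs are within $\omega/2$ of those in Lemma 3.

**Lemma 5.** *Let $I=[2,2\tau_1]$. A faithful instance for $\nu$ chained stages has $2^\nu$ flagged sets on $I$. For the circuit of a formula, targets can be computed in polynomial time such that (T1) and (T2) on a faithful instance are each equivalent to satisfiability.*

*Proof:* The diode of a bit is flagged when the bit is high and unflagged when it is low. This proves the first claim.

For a formula, the whole bank is flagged for some $\lambda$ in the satisfiable case. In the unsatisfiable case, none of it is ever flagged. The $U=\Theta(N^2)$ uncut host pairs that are not diodes are never flagged. Apart from these pairs, $H$, and the bank, only $O(N)$ pairs remain. Since $M\ge N^{4/3}$, the target $|H|+M$ settles (T1).

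Let $\Sigma$ be the sum of $(b_{n,m}-\bar x_n+\bar x_m)^2$ over those $U$ pairs. Each term is at most 1, and terms meeting $R$ are at most $1/2$. Hence $U-\Sigma=\Omega(N^2)$. Up to $O(1/N)$, the value of $\hat\sigma^2$ is $\Sigma/U$ when the bank is flagged, and $(\Sigma+M)/(U+M)$ when it is unflagged. These numbers differ by $\Omega(N^{-2/3})$, so their midpoint settles (T2). ∎

*Proof of Proposition 2:* Use the host of Lemma 2 with $s_*=1$. Take $b$ from Lemma 3 with $\zeta=1/10$, and set $b=4s$ on the cut pairs. Since $\|x\|_\infty\le1$, each cut pair is flagged with $\psi(r_{n,m})=\tau s_{n,m}$. Thus (5) is the optimality condition for $\Phi$. The pairs meeting $R$ ensure uniqueness.

Place the objects on a line with integer gaps exceeding $4\|b\|_1$, and set $E_{n,m}=\operatorname{sgn}(z_n-z_m)b_{n,m}$. By Lemma 1 the instance is faithful. Each object has at most $(1/4+\epsilon/2)N+o(N)$ inexact dissimilarities.

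Apply Lemma 5 with $\nu=\lfloor|P|/50\rfloor$ to count flagged sets. For hardness, take $N$ polynomial in the size of the formula. All numbers have polynomial bit length. ∎

## V. ONE OUTLIER IN THE PLANE

In this section geometry replaces the outliers on the cut pairs. The host objects lie close to a horizontal line, and two distant *beacons* lie above it. The only outlier is the distance between the beacons, which acts as a leverage point [15]. Each object follows the nearer beacon, so the line bends, and the bend flags all of $H$. Further dimensions are added by coning, a standard device in rigidity theory.

### A. The configuration

Use the twin host with $s_*=0$, and set
$$K:=N^7/\omega,\qquad\phi:=K^{-3},\qquad Y:=10N/\phi.$$
Define a configuration $Z_0$ by placing host object $n$ at $(\xi_n,\eta_n)$ as follows.

- The abscissas are integers, in $[1,N]$ on $T$ and in $[-N,-1]$ elsewhere. They are distinct, except that each cell shares one abscissa, and so does the source pair.
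- The heights are $0$ on $T\cup R$, $-\phi$ on $P$, and $\phi$ on $Q$, except that the members of a cell have heights $\phi,2\phi,3\phi$.

The beacons, labeled $-$ and $+$, are at $(-1,K)$ and $(1,K)$. If $p>2$, one more object is placed at each of the standard basis vectors numbered $3,\dots,p$.

The true configuration is $LZ_0$, for a large integer $L$. The outlier is $E_{-,+}:=-KY$. On uncut host pairs, $E_{n,m}:=\operatorname{sgn}(\xi_n-\xi_m)b_{n,m}$. All other errors are zero.

Let $\mathbf n_{n,m}$ be the unit vector from object $m$ to object $n$ in $Z_0$. A large $L$ linearizes the problem (see Appendix C for the proof).

**Lemma 6.** *Let $\mu:=\phi/K^2$. If $L$ exceeds a fixed polynomial in $K$, then for $\tau\in[1,2]$ and each minimizer of (1) there are vectors $\mathbf u_n$ such that its residuals $\hat r_{n,m}:=\delta_{n,m}-d_{n,m}(X)$ satisfy*
$$\hat r_{n,m}=E_{n,m}-\mathbf n_{n,m}^T(\mathbf u_n-\mathbf u_m)+O(\mu),\qquad\sum_m\psi(\hat r_{n,m})\,\mathbf n_{n,m}=O(\mu).\tag{10}$$
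*This remains true if the dissimilarities are rounded by at most $\mu$.*

### B. Analysis of the minimizers

**Lemma 7.** *Let $|b_{n,m}|\le1$ and $\tau\in[1,1.1]$. Suppose that $x^*$ is balanced, that $\|x^*\|_\infty\le1$, and that its residuals $r^*$ are at most $0.8$ in magnitude on pairs meeting $R$. Then every minimizer of (1) flags all of $H$. On uncut host pairs, $\operatorname{sgn}(\xi_n-\xi_m)\hat r_{n,m}$ is within $\omega/2$ of $r^*_{n,m}$.*

*Proof:* If $p>2$, consider coordinate $i\ge3$ of the force balance in (10) at a planar object. Only the pair leading to the $i$th basis vector contributes, so that pair carries force $O(K\mu)$. The additional objects can thus be dropped from the planar balance equations, with error $O(\phi)$.

Let $(x_n,y_n)$ be the planar part of $\mathbf u_n$, and fix $n_0\in R$. Subtracting an infinitesimal rigid motion does not affect (10). It may therefore be assumed that $x_-=y_-=x_{n_0}=0$.

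*Step 1 (rough bounds).* Moving only beacon $+$ horizontally by $-KY$ fits the outlier and changes its other distances by $O(NY)$. This configuration has cost $O(N^2Y)$. Since $h(r)\ge2|r|-1$, every residual of a minimizer is $O(N^2Y)$. In particular, $x_+=-KY+O(N^2Y)$.

Over the host objects, the pairs with $n_0$ give $\|x\|_\infty=O(N^2Y+\phi\|y\|_\infty)$. The pairs with beacon $-$ give $\|y\|_\infty=O(N^2Y+N\|x\|_\infty/K)$. Hence both norms are $O(N^2Y)$.

Put $\rho:=N^3Y/K$, so that $1\le\rho=o(Y)$. Define $\ell(\xi):=y_+-(\xi-1)x_+/K$, an affine function with slope $(1+o(1))Y$. Then (10) gives
$$\hat r_{n,-}=y_n+O(\rho),\qquad\hat r_{n,+}=y_n-\ell(\xi_n)+O(\rho).\tag{11}$$

*Step 2 (objects follow the nearer beacon).* Let $c_{n,\pm}:=(K-\eta_n)/d_{n,\pm}(Z_0)$. Vertical balance at $n$ reads
$$c_{n,-}\psi(\hat r_{n,-})+c_{n,+}\psi(\hat r_{n,+})+\sum_{m:\,\xi_m=\xi_n}\psi(y_n-y_m)=O(N\phi).\tag{12}$$
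The squared distances from $n$ to the two beacons differ by at least 4. The coefficient of the nearer beacon therefore exceeds the other by at least $K^{-2}$, whereas $N\phi=o(K^{-2})$.

Among the objects with a given abscissa, take one with the largest $y_n$. The sum in (12) is then nonnegative, so its residual to the nearer beacon is below $\tau$. Likewise, an object with the smallest $y_n$ has that residual above $-\tau$. By (11),
$$y_n=O(\rho)\quad(n\notin T),\qquad y_n=\ell(\xi_n)+O(\rho)\quad(n\in T).$$

*Step 3 (the set $T$ is lifted).* Suppose $\ell(1)<Y$. Then $\ell\le-Y/2$ on $[-N,-1]$, so all $2N/3$ host objects outside $T$ have $\psi(\hat r_{n,+})=\tau$. Since $c_{n,+}=1-o(1)$, the $N/3$ objects of $T$ cannot offset them in the vertical balance at beacon $+$. The pair of beacons is horizontal and cannot contribute. Hence $\ell(1)\ge Y$, and $y_n\ge(1-o(1))Y$ on $T$.

*Step 4 (the horizontal network).* For host pairs with $\xi_n\ne\xi_m$, let $\chi:=(\eta_n-\eta_m)/(\xi_n-\xi_m)$, so $|\chi|\le4\phi$. Taking $b=0$ on $H$, (10) gives
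$$\operatorname{sgn}(\xi_n-\xi_m)\hat r_{n,m}=b_{n,m}-\frac{x_n-x_m+\chi(y_n-y_m)}{\sqrt{1+\chi^2}}+O(\mu).$$
There are three cases for the term $-\chi(y_n-y_m)$.

- If neither object is in $T$, it is $O(\phi\rho)=O(N^4/K)$.
- If both are in $T\cup R$, it vanishes.
- On $H$, it has sign $s_{n,m}$ and magnitude at least $(1-o(1))\phi Y/(2N)=5-o(1)$.

Also, $\chi^2\|x\|_\infty=O(N^3\phi)$. Consequently,
$$\operatorname{sgn}(\xi_n-\xi_m)\hat r_{n,m}=b'_{n,m}-x_n+x_m+O(N^4/K),\tag{13}$$
where $b'=b$ on uncut pairs and $s_{n,m}b'_{n,m}\ge4$ on $H$.

Define $G_n(x):=\sum_{m:\,\xi_m\ne\xi_n}\psi(b'_{n,m}-x_n+x_m)$. The pairs with equal abscissas are precisely the cut pairs outside $H$, and $s_*=0$. Thus (5) gives $G(x^*)=0$. The beacons exert horizontal forces $O(N/K)$, so horizontal balance and (13) give $\|G(x)\|_\infty=O(N^5/K)$.

*Step 5 (stability).* Translate $\Delta:=x-x^*$ so that $\Delta_{n_0}=0$. Because $\psi$ is nondecreasing, $\Delta^T(G(x^*)-G(x))$ is a sum of nonnegative terms, one per pair. The pair joining $n_0$ to a largest entry of $|\Delta|$ has $|r^*|\le0.8$. It therefore contributes at least $\|\Delta\|_\infty\min\{\|\Delta\|_\infty,0.2\}$.

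The whole sum is $O(N^6/K)\|\Delta\|_\infty$. Hence $\|\Delta\|_\infty=O(N^6/K)=O(\omega/N)$. Both claims now follow from (13). ∎

*Proof of Proposition 3:* Take $b$ and $x^*$ from Lemma 3, and round the dissimilarities to rationals within $\mu$. All errors other than $E_{-,+}$ are at most $\zeta+\mu\le\zeta\min I$. By Lemma 7 the instance is faithful, and $|H|=N^2/9$. Since $\log K=O(N\log N)$, the instance is constructed in polynomial time. Lemma 5 completes the proof as before. ∎

*Proof of Proposition 4:* Use no circuit, so that only $H$ is cut. Take $b=0$ and $\omega=1/2$, and do not round. Then $K$ and $L$ are polynomial in $N$. The vector $x^*=\tau\bar x$ is balanced, so Lemma 7 gives part 2.

A configuration that fits all dissimilarities but one reproduces all true distances except at most two. Delete their at most four endpoints. The remaining objects still span the plane and are placed correctly up to a rigid motion. Their distances determine the deleted objects, which proves part 1. ∎

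## VI. CONCLUSIONS

For separated collinear data, sparsity makes the $\ell_1$-regularized stress easy to tune up to one quarter of the dissimilarities per object, and no larger fraction suffices unless P = NP. From dimension two onward, even a single outlier among small nominal errors does not suffice. Worst-case guarantees on tuning or on false alarms must therefore assume more than sparsity.

The results concern global minimizers, and the targets in (T1) and (T2) are part of the input. The exponential and hardness constructions use a narrow range of $\lambda$ and finely chosen errors, and the planar host is nearly collinear. Randomly perturbed designs have short Lasso paths [16]. Whether random nominal errors or well-spread configurations have a similar effect in robust MDS is not settled here.

## APPENDIX A
## PROOF OF LEMMA 2

Take a rational $\alpha<1/2$ close to $1/2$, and then a small rational $\pi>0$. Choose disjoint sets $A,B,P,Q$ containing the fractions
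$$\pi_A=\alpha^2,\qquad\pi_B=1-\alpha-\alpha^2-\pi,\qquad\pi_P=\pi,\qquad\pi_Q=\frac{\pi}{1-\alpha}$$
of the objects, with $|P|$ even. Let $R$ contain the rest. Let $H$ consist of $A\times B$, $P\times B$, $A\times Q$, and all pairs inside $P$. The degree bound and (H1) hold when $(\alpha,\pi)$ is close to $(1/2,0)$.

*Property (H2).* Zero-sum vectors supported on one of $A,B,P,Q$ are eigenvectors of $\Lambda$. The eigenvalues for $P$ and $Q$ are
$$\kappa_P=N-|B|-|P|=\alpha(1+\alpha)N,\qquad\kappa_Q=N-|A|=(1-\alpha^2)N.$$
It remains to check (H2) for $y=N(\mathbf 1_P/\pi-\mathbf 1_Q/\pi_Q)$.

Let $L_H$ be the Laplacian of $H$. On vectors that are constant on each block and zero on $R$, the map $x\mapsto x-L_Hx/N$ has rows
$$\begin{aligned}A:&\ (1-\pi_B-\pi_Q)x_A+\pi_Bx_B+\pi_Qx_Q,&\qquad P:&\ (1-\pi_B)x_P+\pi_Bx_B,\\ B:&\ (1-\pi_A-\pi)x_B+\pi_Ax_A+\pi x_P,&Q:&\ (1-\pi_A)x_Q+\pi_Ax_A.\end{aligned}\tag{14}$$
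This map preserves sums and equals $\Lambda/N$ on zero-sum vectors. With $\gamma:=1/[(1+\alpha)(\alpha+\pi_B)]$, substitute
$$x_A=\frac{\gamma(1-\alpha^2)}{\alpha^2},\quad x_B=-\frac{\gamma(1+\alpha)}{\alpha},\quad x_P=-\gamma+\frac N{\pi\kappa_P},\quad x_Q=-\gamma-\frac N{\pi_Q\kappa_Q}.$$
Row $A$ becomes $\gamma(\alpha+\pi_B)/(1-\alpha)-1/(1-\alpha^2)=0$. Row $B$ becomes $-1/\alpha+1/(1+\alpha)+1/[\alpha(1+\alpha)]=0$. Rows $P$ and $Q$ become $1/\pi$ and $-1/\pi_Q$. Hence $x=\Lambda^\dagger y$. The term $-\gamma$ cancels in $x_P-x_Q$, which proves (H2).

*Property (H3).* Start with sign $+1$ from $A\cup P$ toward $B\cup Q$. Orient the pairs inside $P$ as a near-regular tournament. Their divergence is then $+1$ on one half $P^+$ of $P$ and $-1$ on the other half.

Next, reverse $f$ signs in $A\times B$, spread so that the counts within $A$, and those within $B$, differ by at most one. This changes $\operatorname{div}s$ by $-2f(\mathbf 1_A/|A|-\mathbf 1_B/|B|)$, plus zero-sum vectors on $A$ and on $B$. The latter are eigenvectors and do not affect $P$ or $Q$. Thus $\bar x$ is constant on $Q$, and
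$$\bar x_u-\bar x_v=D\pm1/\kappa_P-cf/N^2\qquad(u\in P,\ v\in Q),$$
with the plus sign on $P^+$.

Here $D$ and $c$ are obtained by solving (14), which is diagonally dominant. They are rational, depend only on $(\alpha,\pi)$, and are continuous near $(1/2,0)$. At $\pi=0$, the solution without reversals is $x_A=x_P=\pi_B/\alpha$ and $x_B=x_Q=-\pi_A/\alpha$. Hence $D=(1-\alpha)/\alpha>1$ there, and $D>1$ persists for small $\pi$. At $(1/2,0)$, solving (14) gives $c=32/3>0$.

Set $f:=N^2(D-1+1/\kappa_P)/c$. This is a positive integer for all multiples $N$ of a suitable $N_\epsilon$. The difference $\bar x_u-\bar x_v$ is then 1 on $P^+$ and $1-2/\kappa_P$ on the rest of $P$.

Finally, $f/N^2$ is arbitrarily small when $(\alpha,\pi)$ is near $(1/2,0)$ and $N$ is large. By continuity and (4), $\bar x$ is within $0.04$ of $1/2$ on $A\cup P$, of $-1/2$ on $B\cup Q$, and of $0$ on $R$. The only pairs outside $H$ that join $A\cup P$ to $B\cup Q$ are those in $P\times Q$. This proves (H3). ∎

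## APPENDIX B
## PROOF OF LEMMA 3

Let $\Lambda'$ be obtained from $\Lambda$ by deleting the pairs inside cells. The source pair is retained in $\Lambda'$, with data zero. If $\Pi_C$ is the projector onto the zero-sum vectors on cell $C$, then $\Lambda'=\Lambda-3\sum_C\Pi_C$. By (H2),
$$\Lambda'^\dagger=\Lambda^\dagger+3\beta\sum_C\Pi_C.$$
Extend any vector $f$ indexed by $P\times Q$ antisymmetrically. Then the $u$th entry minus the $v$th entry of $\Lambda'^\dagger\operatorname{div}f$ is $[\Gamma f]_{u,v}$. Also, $\Lambda'\bar x=\Lambda\bar x$, because $\bar x$ is constant on $Q$.

Let $\mathcal M\subset P\times Q$ be a matching that covers $P$. The data have three parts, and the paths below use distinct objects of $R$.

1. For each $(u,v)\in\mathcal M$, put $b_{u,n}=b_{n,v}=-\zeta$ along a path through some $n\in R$.
2. On the diodes, let $b_D$ solve $\Gamma b_D-b_D=\vartheta(0)+\zeta\Gamma\mathbf 1_{\mathcal M}$. The row-sum bound for $\Gamma$ gives a unique solution, with entries $O(1/N)$.
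3. Let $c_*:=1+s_*+[\Gamma(b_D-\zeta\mathbf 1_{\mathcal M})]_{u_*,v_*}\in(0,3)$. Spread the amount $-c_*$ equally over $\lceil3/\zeta\rceil$ two-step paths from $u_*$ through $R$ to $v_*$.

Part 1 of the lemma follows. Define $\tau(t)$ by
$$(1+s_*)(\tau-1)=(\kappa_Q-1-\kappa_Q/\kappa_P)\,t-g_0(t)/\kappa_Q.\tag{15}$$
By Lemma 4, which concerns only (7), $t\le g_0\le2t$. Since $g_0$ is 2-Lipschitz, $\tau(t)$ is continuous and strictly increasing from $\tau(0)=1$. Define $\tau_1$ by putting $t=3\theta_0/4$ in (15) and omitting the last term. It lies between $\tau(\theta_0/2)$ and $\tau(\theta_0)$, which proves part 2.

With $w$ from (7), set
$$f:=-\zeta\mathbf 1_{\mathcal M}+\kappa_Qt\,\mathbf 1_{(u_*,v_*)}+b_D+w,\qquad x:=\tau\bar x+\Lambda'^\dagger\operatorname{div}f.$$
By (4), $\|x-\bar x\|_\infty=O(1/N)$. The residuals are as follows.

- On a diode, $-\tau-r_e=[\Gamma f]_e-b_e=a_e$. Hence $\psi(r_e)=r_e+w_e$.
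- On any other uncut pair in $P\times Q$, the data vanish and $[\Gamma f]_{u,v}\le-\zeta/N+O(q/N^2)$. By (H3), $|r_{u,v}|\le\tau-\zeta/(2N)$.
- On the remaining uncut pairs, $|r_{n,m}|\le0.6+\zeta+O(1/N)\le0.8$.

It remains to verify (5). The prescribed force on the source pair exceeds its residual by $(1+s_*)\tau+[\Gamma f]_{u_*,v_*}$. By (15), this equals $c_*+\kappa_Qt$, and the third part of the data cancels the divergence of $c_*$. The cyclic forces in the cells have zero divergence. The left side of (5) is therefore $\tau\Lambda\bar x+\operatorname{div}f-\Lambda'x=0$. ∎

## APPENDIX C
## PROOF OF LEMMA 6

In this appendix, implied constants are bounded by a fixed polynomial in $K$. Such a bound holds for $N$, for $\|E\|_1$, for the diameter of $Z_0$, and for the reciprocal of its smallest distance.

Move one object of $R$ to the origin, both in $Z_0$ and in a minimizer $X$. By (2), all inner products of $X/L$ agree with those of $Z_0$ up to $O(1/L)$.

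Let the columns of $B$ be the beacons and the $p-2$ additional objects of $Z_0$. Then $\|B^{-1}\|=O(1)$. Let $B'$ contain the corresponding columns of $X/L$. The Gram matrix of $B'B^{-1}$ is within $O(1/L)$ of the identity. By the polar decomposition, an orthogonal transformation of $X$ achieves $B'=B+O(1/L)$.

Every point is determined by its inner products with these columns. Hence the columns $\mathbf u_n$ of $X-LZ_0$ are $O(1)$. Taylor expansion gives the first relation in (10) with error $O(1/L)$, plus the rounding error. The same expansion applies to the comparison configuration in Step 1 of Lemma 7.

For large $L$ the points of $X$ are distinct, so $F$ is differentiable at $X$ and its gradient vanishes. The unit vectors between the points of $X$ are within $O(1/L)$ of $\mathbf n_{n,m}$, and $|\psi|\le2$. This gives the second relation with error $O(1/L)$. Choosing $L$ so that both $O(1/L)$ errors are at most $\mu$ completes the proof. ∎
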